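\documentclass[10pt,oneside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\pr}[1]{\operatorname{Prob}\left( #1 \right)}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}
\title{The Shortest List in a Liar Game of Unlimited Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Questioner asks as many yes-or-no questions as she likes about a hidden element of a finite set, and the Responder may lie at most $k$ times in any $n$ consecutive answers. We study the length $L(n,k)$ of the shortest list of candidates that she can be sure of reaching. When only $n$ consecutive lies are forbidden, we prove for all sufficiently large $n$ that
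\[
 \floor{M_n}\le L(n,n-1)\le\floor{M_n+2^{-n}},\qquad
 M_n=\max_{1\le\lambda\le2}\,(2-\lambda)(1+\lambda+\dots+\lambda^{n-1}).
\]
This length, which is of order $2^n/n$, was previously known up to a factor $1+O(n^{-1/2})$. When $\tau n\le k<n$ for a fixed $\tau>1/2$, we show that $L(n,k)$ is, up to factors depending only on $\tau$, the reciprocal of the Bettor's logarithmic gain per block in the infinite-duration Lying Oracle Game. The first result is applied to satisfiability with a bounded number of occurrences per variable, where it determines the order of the second term in the threshold.
\end{abstract}

\section{Introduction}\label{s:intro}

This paper concerns a search game of unlimited duration. One player (the Questioner) asks yes-or-no questions about an element chosen by the other (the Responder), who may lie at most $k$ times in any block of $n$ answers. If $2k<n$, the element can be found. If $2k\ge n$, no number of questions will isolate it, and the Questioner must settle for a list that contains it. We ask for the length $L(n,k)$ of the shortest list that she can guarantee.

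The question is suggested by the \emph{Lying Oracle Game} \cite{Koether}, in which a Bettor wagers on the statements of an unreliable Oracle. For a game of fixed length, Ravikumar \cite{Ravikumar} showed that her fortune is the reciprocal of the measure left undecided in the continuous liar game of Rivest et al.\ \cite{Rivest}. Pendergrass \cite{Pendergrass} used his \emph{Path Guessing Game} to analyze the betting game of infinite duration, with at most $k$ lies in each block of $n$. There the fortune after $t$ rounds grows like $e^{\gamma t}$, for a rate $\gamma=\gamma(n,k)$. The game studied here is the search problem that goes with it.

Liar games are surveyed in \cite{Pelc}, and Beluhov \cite{Beluhov} gives criteria for a restriction on the lies to allow a list of length one. Longer lists have been studied for $k=n-1$. Problem 3 of the 2012 International Mathematical Olympiad \cite{IMO} asked for the bounds $1.99^{n-1}<L(n,n-1)\le2^{n-1}$, the first for large $n$. An equivalent game is Doerr's \emph{European tenure game} \cite{Doerr}, a variant of a game of Spencer \cite{Spencer}. The best earlier result known to us is that of Gebauer, Szab\'o and Tardos \cite{GST}, who proved
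\[
 L(n,n-1)=\bigl(1+O(n^{-1/2})\bigr)\frac{2^{n+1}}{en}
\]
in the course of showing that the Local Lemma is asymptotically tight for satisfiability.

Our main result replaces this estimate by a formula. Put
\begin{equation}\label{eq:M}
 M_n=\max_{1\le\lambda\le2}\,(2-\lambda)(1+\lambda+\dots+\lambda^{n-1}).
\end{equation}
In Section \ref{s:consecutive} we prove that, for all sufficiently large $n$, the length $L(n,n-1)$ equals $\floor{M_n}$ unless $M_n$ lies within $2^{-n}$ of the next integer, in which case it may be larger by one. In Section \ref{s:blocks} we prove a reciprocal relationship for the games of unlimited duration: if $\tau>1/2$ is fixed and $\tau n\le k<n$, then $n\gamma(n,k)L(n,k)$ lies between two positive constants depending only on $\tau$. The last section gives the consequences for satisfiability.

\subsection{Description of the Game}\label{ss:description}

Fix integers $1\le k<n$ and a finite set of \emph{candidates}. In each round the Questioner names a subset, and the Responder says whether the hidden element belongs to it. A question thus divides the candidates into two \emph{sides}, and the answer is a lie for the candidates on one side and true for those on the other. A candidate is \emph{eliminated} once some $n$ or fewer consecutive answers contain more than $k$ lies for it. The Responder need not commit himself to an element in advance, provided that some candidate survives. We define $L(n,k)$ as the least $L$ such that, for every finite set, the Questioner can force the number of survivors down to $L$ or fewer in finitely many rounds.

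Suppose that she can force an elimination in the game with $d$ candidates. Then she can do so among any $d$ survivors of a longer game, by ignoring the earlier answers, and she can repeat this until at most $d-1$ remain. If she cannot, then $L(n,k)\ge d$. Hence
\begin{equation}\label{eq:reduction}
 L(n,k)<d\quad\Longleftrightarrow\quad\text{the Questioner can force an elimination among $d$ candidates.}
\end{equation}
We use the game in this form. The Questioner is ``she'' and the Responder is ``he''. All asymptotic notation refers to $n\to\infty$.

\section{The Game with Consecutive Lies}\label{s:consecutive}

In this section $k=n-1$. The \emph{run} of a candidate is the number of consecutive answers, counting back from the latest, that are lies for it. In each round one side \emph{advances}, meaning that its runs increase by one, and the other side is \emph{reset} to run $0$. A candidate is eliminated when its run reaches $n$.

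For $\lambda\in[1,2]$ write $[r]=1+\lambda+\dots+\lambda^{r-1}$, with $[0]=0$. A candidate with run $r$ has \emph{weight} $[r]$ and \emph{stake} $[r+1]=\lambda[r]+1$. If the $d$ candidates have total weight $\Phi$, then their total stake is
\[
 S=\lambda\Phi+d,
\]
and the total weight after the round is the stake of the side that advances.

It is convenient to write $\lambda=2(1-y/n)$. For bounded $y$,
\begin{equation}\label{eq:bracket}
 [n]=2^ne^{-y}\left(1+\frac{2y-y^2/2}{n}+O(n^{-2})\right).
\end{equation}
The function $(2-\lambda)[n]$ is at most $2^{n+2}ye^{-y}/n$ for $\lambda\ge3/2$, and at most $n(3/2)^n$ for $\lambda\le3/2$. Its maximum is therefore attained at bounded $y$, and \eqref{eq:bracket} gives
\begin{equation}\label{eq:Masymp}
 M_n=\frac{2^{n+1}}{en}\left(1+\frac{3}{2n}+O(n^{-2})\right).
\end{equation}

The Responder's strategy is a potential argument of the kind used in \cite{Doerr}. It is the standard solution of the Olympiad problem, with the exponential weights shifted so that a reset candidate has weight zero.

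\begin{lemma}[The Responder's strategy]\label{lem:responder}
For every $n\ge2$ we have $L(n,n-1)\ge\floor{M_n}$.
\end{lemma}
\begin{proof}
Let $\lambda$ attain the maximum in \eqref{eq:M}, and let $d=\floor{M_n}$. If $\Phi<[n]$, then $S<\lambda[n]+(2-\lambda)[n]=2[n]$. By advancing the side of smaller stake, the Responder keeps $\Phi<[n]$ forever, so no run reaches $n$.
\end{proof}

The Questioner will finish the game with Spencer's strategy \cite{Spencer}.

\begin{lemma}[The endgame]\label{lem:tenure}
If the runs $r_i$ satisfy $\sum_i2^{r_i-n}\ge1$, then the Questioner can force an elimination.
\end{lemma}
\begin{proof}
If nobody has been eliminated, the terms are powers of two not exceeding $1/2$. When they are added in decreasing order, some partial sum equals $1/2$. She can therefore form two sides, each with sum at least $1/2$. The side that advances has sum at least $1$ afterwards, and she repeats the argument with that side alone. Within $n$ rounds some run reaches $n$.
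\end{proof}

Her plan for reaching the endgame is as follows. If she could always divide the stake equally, then $\Phi$ would approach the equilibrium $E=d/(2-\lambda)$. One obstacle is a candidate with run $n-1$, whose stake $[n]$ may be more than half the total. At equilibrium it is less than half precisely when $d>(2-\lambda)[n]$, and if $d>M_n$ this holds for \emph{every} $\lambda$. So she lets $\lambda$ increase very slowly, carrying $\Phi$ along with $E$, until $\Phi$ exceeds $2^n$. To lose almost nothing on the way, she must divide the stake with great accuracy for exponentially many rounds. The next two lemmas are her tools for doing so.

\begin{lemma}[Greedy division]\label{lem:greedy}
Suppose that positive numbers $s_1,\dots,s_N$ are placed in turn on whichever of two sides has the smaller total so far. Then each joins a side holding at most half the sum of its predecessors. If the final totals differ by $\Delta>0$, and $s_i$ is the last number on the heavier side, then $s_i-\sum_{j>i}s_j\ge\Delta$.
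\end{lemma}
\begin{proof}
The first assertion restates the rule. For the second, the side of $s_i$ was no heavier than the other before $s_i$ arrived, and all later numbers went to the other side.
\end{proof}

From now on put $B=\lceil3n/\log_2n\rceil$ and $\rho=2B+3$. Note that $\rho=o(n)$, while $(3/2)^{\rho}$ grows faster than any power of $n$.

\begin{lemma}[Fine adjustment]\label{lem:fine}
Let $n$ be sufficiently large, $1/n\le2-\lambda\le4/n$, $|X|\le2^{\rho+2}$, and $a\in\{1,B+3\}$. Then there are integers $c_{a-1},\dots,c_{a+B}$ such that
\[
 \sum_r|c_r|\le2^{n/4}\qquad\text{and}\qquad\Bigl|X-\sum_rc_r[r+1]\Bigr|\le4^{-n}.
\]
\end{lemma}
\begin{proof}
Let $\eta=2-\lambda$. Expanding $X/\lambda^a$ in powers of $\eta$, we obtain integers $z_0,\dots,z_B$, with $|z_0|\le2^{\rho+3}$ and $0\le z_b\le n$ for $b\ge1$, such that
\[
 0\le X-\lambda^a\sum_{b=0}^Bz_b\eta^b<\lambda^a\eta^B\le8(8/n)^B\le4^{-n}.
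\]
The expression $\lambda^a\sum_bz_b(2-\lambda)^b$ is an integer combination of $\lambda^a,\dots,\lambda^{a+B}$. The absolute values of its coefficients sum to at most $2^{\rho+3}+nB3^B=2^{o(n)}$. Now substitute $\lambda^j=[j+1]-[j]$.
\end{proof}

\begin{theorem}[The shortest list for consecutive lies]\label{thm:main}
For all sufficiently large $n$,
\[
 \floor{M_n}\le L(n,n-1)\le\floor{M_n+2^{-n}}.
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{lem:responder}. Let $d=\floor{M_n+2^{-n}}+1$, so that $d>M_n+2^{-n}$. By \eqref{eq:reduction} it suffices to force an elimination among $d$ candidates. The Questioner follows the strategy below until Lemma \ref{lem:tenure} applies. We may therefore suppose that
\begin{equation}\label{eq:kraft}
 \sum_i2^{r_i-n}<1
\end{equation}
throughout the play, and look for a contradiction. By \eqref{eq:kraft}, nobody is eliminated, at most one candidate has run $n-1$, and $\Phi<2^n$ and $S<2^{n+1}$ for every $\lambda\in[1,2]$.

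\step{The strategy.}
In round $t=0,1,2,\dots$ she uses the parameter
\[
 \lambda_t=2-\frac4n+\frac{t}{8^n}=2\left(1-\frac{y_t}{n}\right).
\]
Thus $y_t$ decreases from $2$. Let $T$ be the first $t$ with $y_t\le1/4$. The rounds with $y_t\ge0.9$ form the \emph{first phase}, and the later ones form the \emph{second phase}. Let $\Phi_t$ be the total weight at the start of round $t$, computed with $\lambda_t$, and let $E_t=d/(2-\lambda_t)$. We omit the subscript when it is $t$. By \eqref{eq:bracket} and \eqref{eq:Masymp},
\begin{equation}\label{eq:scales}
 [n]=(1+o(1))\,2^ne^{-y},\qquad E=(1+o(1))\,\frac{2^n}{ey}.
\end{equation}
These estimates, and all those below, are uniform in $t\le T$ and in the answers.

She sets aside a fixed set $R$ of $\lfloor2^{n/2}\rfloor$ candidates. During the first phase, a member of $R$ is called \emph{spare} whenever its run is at most $\rho$. All other candidates, and all candidates in the second phase, are \emph{regular}. The spare candidates have total stake at most
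\[
 h=2^{n/2+\rho+1}=2^{n/2+o(n)}.
\]
Order the candidates by decreasing run, breaking ties by a fixed numbering. In every round she first divides the stakes of the regular candidates greedily, in this order. In the second phase that completes the question. In the first phase there are two cases, where $t_0=\lceil0.9n\rceil$.
\begin{enumerate}
\item If some candidate has run $n-1$, the round is \emph{forced}. The side containing that candidate is \emph{fatal}, and the Responder must advance the other one. She puts all spare candidates on the other side. If the fatal side then has the larger stake, she moves its last member across.
\item Otherwise the round is \emph{unforced}. She divides the spare candidates of each run as evenly as possible. If $t\ge t_0$, she then transfers at most $2^{n/4}$ spare candidates so that both stakes are within $4^{-n}$ of $S/2$.
\end{enumerate}

We prove by induction on $t<T$ that these instructions can be carried out, that no candidate with run greater than $\rho$ is moved after the greedy division, and that the stake $S'$ of the advancing side satisfies
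\begin{align}
 |S'-S/2|&\le2h,\label{eq:coarse}\\
 S'&\ge S/2-4^{-n}\qquad\text{in the first phase, for $t\ge t_0$.}\label{eq:sharp}
\end{align}
Assume all this for the rounds before $t$.

\step{Step 1: the total weight.}
Raising $\lambda$ by $8^{-n}$ multiplies each of $[1],\dots,[n]$ by a factor between $1$ and $1+2n8^{-n}$. It therefore raises $\Phi$ and $[n]$ by at most $2n4^{-n}$, and it raises $E$ by less than $1$. Since $E=(\lambda E+d)/2$, it follows from \eqref{eq:coarse} that
\[
 \Phi_{u+1}-E_{u+1}=\frac{\lambda_u}{2}(\Phi_u-E_u)+O(h)\qquad(u<t).
\]
Here $\lambda_u/2\le1-1/(4n)$ and $\Phi_0=0$, so
\begin{equation}\label{eq:track}
 \Phi_t=E_t-E_0\prod_{u<t}\frac{\lambda_u}{2}+O(nh).
\end{equation}
Thus $\Phi\le(1+o(1))E$ at all times. In the second phase $t$ is exponentially large, and $\Phi=(1+o(1))E$.

We also claim that
\begin{equation}\label{eq:above}
 \Phi\ge[n]\quad\text{and}\quad S\ge2[n]+2^{-n}\qquad\text{in the first phase, for $t\ge t_0$.}
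\end{equation}
The first inequality implies the second, because $d>(2-\lambda)[n]+2^{-n}$. At time $t_0$ we have $y=2-o(1)$, so \eqref{eq:scales} and \eqref{eq:track} give
\[
 \Phi=\Bigl(\frac e2\,(1-e^{-1.8})+o(1)\Bigr)[n]>1.1\,[n].
\]
If \eqref{eq:above} holds in an earlier round, then \eqref{eq:sharp} gives $S'\ge[n]+2^{-n-1}-4^{-n}$ in that round. This margin exceeds the increase in $[n]$ when $\lambda$ is raised, so \eqref{eq:above} persists.

\step{Step 2: the weight ahead of a candidate.}
Consider a candidate with run $r$, and let $P$ be the total weight of its predecessors in the order. We claim that
\begin{equation}\label{eq:ahead}
 P\le(1+o(1))\,Ee^{-yr/n}=(1+o(1))\,\frac{e^{y(1-r/n)}}{ey}\,[n].
\end{equation}
For $r\le\rho+1$ this follows from $P\le\Phi$, since $\rho=o(n)$. For larger $r$, go back $r-\rho-1$ rounds, to the time when the candidate had run $\rho+1$. Its predecessors then had weight at most $(1+o(1))E$. In each round since then, the candidate and its predecessors were regular and were not moved. By Lemma \ref{lem:greedy}, at most half of the predecessors' stake was on the candidate's side. Those predecessors advanced with it, the others were reset, and no new ones appeared. A predecessor's stake is at most $\lambda+1/[\rho+1]$ times its weight. Allowing for the drift of $\lambda$, each round therefore multiplied $P$ by at most $(\lambda/2)(1+o(1/n))$. Since $(\lambda/2)^{r-\rho-1}=(1+o(1))e^{-yr/n}$, we have \eqref{eq:ahead}.

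\step{Step 3: dominant candidates.}
Call a regular candidate \emph{dominant} if its stake exceeds the total stake of the regular candidates after it. We claim that a dominant candidate has stake less than $n^2$, unless it is the first candidate in a forced round.

Suppose that some other dominant candidate has run $r$ and stake $s\ge n^2$. It has at most $2^{n+1}/n^2=o(d)$ predecessors. Hence it has at least $d/2$ regular successors, each of stake at least $1$. So $s>d/2$, which implies $r\ge n-2\log_2n$. If $Q$ is the total stake of its predecessors, dominance gives
\begin{equation}\label{eq:dominant}
 Q+2s>S-h.
\end{equation}

In the first phase we have $t\ge r>t_0$, so $S\ge2[n]$ by \eqref{eq:above}. Also $r\le n-2$, so $s\le[n]/\lambda$. Since $Q=(2+o(1))P$ and $y\ge0.9$, the bound \eqref{eq:ahead} yields
\[
 Q+2s\le\left(\frac{2}{ey}+1+o(1)\right)[n]<1.9\,[n].
\]
This contradicts \eqref{eq:dominant}.

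In the second phase, consider the terms of \eqref{eq:kraft} that belong to the candidate and its predecessors. They are multiples of $2^{r-n}$ with sum less than $1$. So the sum is still at most $1$ when the candidate's term is counted twice. The corresponding stakes satisfy
\[
 [r_i+1]\le\lambda^{r_i+1-n}[n]=(2+o(1))\,2^{r_i-n}[n],
\]
because $n-r_i\le2\log_2n$. Hence $Q+2s\le(2+o(1))[n]$. On the other hand, Step 1 and $y<0.9$ give
\[
 S=(2+o(1))E=\left(\frac{2e^{y-1}}{y}+o(1)\right)[n]>2.01\,[n].
\]
This again contradicts \eqref{eq:dominant}, and the claim is proved.

By Lemma \ref{lem:greedy}, the greedy totals differ by less than $n^2$ except in forced rounds. This completes the induction step in the second phase.

\step{Step 4: forced rounds.}
In a forced round $t\ge n-1$, so the first candidate has stake $[n]<S/2$ by \eqref{eq:above}. This stake exceeds that of the remaining regular candidates by at most $h$. By Step 3 and Lemma \ref{lem:greedy}, the greedy totals differ by at most $h$. After the spare candidates are added, the totals differ by at most $2h$.

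Suppose that the fatal side is now the heavier. Then it was the heavier after the greedy division, so its last member is dominant. That member is not the first candidate, since $[n]<S/2$. It therefore has stake less than $n^2$, and hence run at most $\rho$. Once it is moved, the fatal side is no heavier than the other, as was the case before it arrived. Whether or not a move is needed, $S/2\le S'\le S/2+2h$, as required.

Forced rounds are also far apart. In a forced round every candidate but the first has $P\ge[n-1]=(1/2+o(1))[n]$. By \eqref{eq:ahead}, its run satisfies
\[
 e^{y(1-r/n)}\ge ey/2-o(1)>1.2.
\]
Since $y\le2$, this gives $r\le0.91n$. So the next forced round is at least $0.08n$ rounds away. In particular, any $\rho+1$ consecutive rounds up to the present include at most one that is forced.

\step{Step 5: unforced rounds.}
After the even division of the spare candidates, the two stakes differ by at most $n^2+\sum_{r\le\rho}[r+1]\le2^{\rho+3}$. This gives \eqref{eq:coarse} for $t<t_0$. For $t\ge t_0$ we must check that enough spare candidates are available for the transfer.

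Put $\kappa=2^{n/4}+1$. Of the spare candidates with a given run, the number that advanced in an earlier unforced round was within $\kappa$ of half. In a forced round all of them advanced. By Step 4, the number of members of $R$ with run exactly $\rho+1$ has thus never exceeded $2^{-\rho}|R|+2\kappa$. The number with run greater than $\rho$ has never exceeded $n$ times this, which is $o(|R|)$. Consequently every earlier unforced round reset at least $|R|/3$ members of $R$. After $r\le\rho$ further rounds, at least
\[
 2^{-r}|R|/3-2\kappa\ge2^{n/3}
\]
of these have run $r$.

It follows that every $r\in\{0,\dots,\rho\}$, with at most one exception, is now the run of at least $2^{n/3}$ spare candidates. One of the ranges $\{0,\dots,B+1\}$ and $\{B+2,\dots,2B+3\}$ avoids the exception. For each $r$ in that range, both sides contain at least $2^{n/4}$ spare candidates with run $r$. Apply Lemma \ref{lem:fine} to that range, with $X$ the amount by which the stake of one side exceeds $S/2$. Transfer $c_r$ candidates with run $r$ away from that side, a negative $c_r$ meaning a transfer towards it. Both stakes are then within $4^{-n}$ of $S/2$. This completes the induction.

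\medskip
Step 1 now applies at time $T$, where $y_T=1/4-o(1)$. It gives
\[
 \Phi_T=(1+o(1))E_T=\left(\frac4e+o(1)\right)2^n>2^n,
\]
contrary to \eqref{eq:kraft}.
\end{proof}

Step 2 is what allows the Questioner to pass the critical value $y=1$, where she has almost no stake to waste. Three candidates with run $n-2$ could make an accurate division impossible there. Greedy division prevents this from happening, since the weight ahead of any candidate near elimination is at most about $[n]/e$, and $1/e<1/2$.

\section{The Game on Blocks and the Lying Oracle}\label{s:blocks}

We return to general $k$. The probability that $t$ fair bits contain at most $k$ ones in every block of $n$ is $e^{-\gamma t+o(t)}$, where $\gamma=\gamma(n,k)>0$. In the language of \cite{Pendergrass}, $e^{-\gamma}$ is the maximal eigenvalue of the propagation matrix, so $\gamma$ is the growth rate of the Bettor's fortune in the infinite-duration Lying Oracle Game.

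If the Questioner places $d$ candidates by tossing fair coins, the expected number of answer sequences of length $t$ that eliminate nobody is $2^te^{-d\gamma t+o(t)}$. Hence $L(n,k)\le(\ln2)/\gamma$. We will see that, when $k/n$ is bounded away from $1/2$ from above, she can do better by a factor of order $n$, and by no more.

Fix $\tau\in(1/2,1)$ and suppose that $\tau n\le k<n$. Constants in this section may depend on $\tau$. Put
\[
 m=k+1,\qquad p=2^{-n}\binom nm,\qquad\bar p=\pr{\Bin(n,1/2)\ge m},\qquad\varepsilon=\frac{2\tau-1}{4}.
\]
Comparison with a geometric series gives $p\le\bar p\le\tau p/(2\tau-1)$, and $\bar p$ is exponentially small in $n$. The lower bound comes from the usual induction behind the Local Lemma.

\begin{lemma}[Random answers]\label{lem:random}
Suppose that $0<x<1$ and $d\bar p\le x(1-x)^{n-1}$. If the Responder answers by tossing a fair coin, then against any strategy all $d$ candidates survive $t$ rounds with probability at least $(1-x)^t$.
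\end{lemma}
\begin{proof}
Call this probability $Z_t$, and put $Z_t=1$ for $t\le0$. For each candidate, the lie indicators from any round onwards are fair bits independent of the earlier answers. Hence $Z_t-Z_{t+1}\le d\bar p\,Z_{t+1-n}$. If $Z_{u+1}\ge(1-x)Z_u$ for all $u<t$, the right side is at most $d\bar p(1-x)^{1-n}Z_t\le xZ_t$. The lemma follows by induction.
\end{proof}

For the upper bound, think of each candidate as guessing the next answer. A candidate that guesses ``no'' is put in the named subset, and one that guesses ``yes'' is left out. The answer is then a lie for precisely those that guessed correctly. When one group of candidates is near elimination, the Responder's answers are restricted, and a second group can profit by playing the Path Guessing Game against him.

\begin{lemma}[Guessing a path]\label{lem:guess}
Let $\A$ be a nonempty set of answer sequences of length $\ell$, with $|\A|\le2^\ell e^{-a}$. There is a randomized rule for guessing each answer from the preceding ones such that, for each fixed sequence in $\A$, the number of correct guesses stochastically dominates $\Bin(\ell,e^{a/\ell}/2)$.
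\end{lemma}
\begin{proof}
Draw each guess, with fresh randomness, from the conditional law of the next term of a uniformly chosen member of $\A$. These are the guesses of the maximum risk optimal strategy of \cite{Pendergrass} on the tree of $\A$. For a fixed sequence in $\A$, the guesses are correct independently, with probabilities $\pi_1,\dots,\pi_\ell$ whose product is $1/|\A|\ge\pi^\ell$, where $\pi=e^{a/\ell}/2$.

The required comparison is known \cite{Boland}, and its proof is short. Lower the $\pi_i$ until their product is $\pi^\ell$. If $\pi_i>\pi>\pi_j$, replace this pair by $\pi$ and $\pi_i\pi_j/\pi$. This preserves their product and lowers their sum. So the chance that both guesses are correct is unchanged, and the chance that at least one is correct decreases. After at most $\ell$ replacements all the probabilities equal $\pi$.
\end{proof}

Now let $\ell=\lceil n/2\rceil$, and divide $\{1,\dots,3\ell\}$ into consecutive intervals $I_0,I_1,I_2$ of length $\ell$. By a \emph{window} we mean one of the sets $W_s=\{s+1,\dots,s+n\}$ with $\ell/2<s\le\ell$. There are at least $n/4$ windows. Each contains $I_1$ and at least $\ell/2-1$ points of $I_2$.

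Suppose that the bits on $I_0$ are given by a word $x$, that $I_1$ contains $u$ ones, and that the bits on $I_2$ are independent and fair. Let $q(x,u)$ be the smaller of $n^{-4}$ and the probability that some window contains at least $m$ ones. It is nondecreasing in $u$.

\begin{lemma}[The chance of elimination]\label{lem:chance}
There is a constant $c_0>0$ such that the following holds for sufficiently large $n$. If $0\le a\le n^{1/3}$, the word $X$ is uniform, and $U\sim\Bin(\ell,e^{a/\ell}/2)$ is independent of $X$, then
\[
 \mathbb E\,q(X,U)\ge c_0\,np\,e^{2\varepsilon a}.
\]
\end{lemma}
\begin{proof}
We use Hoeffding's inequality \cite{Hoeffding}: in a sample of $i$ bits, drawn with or without replacement, the proportion of ones deviates from its mean by $\varepsilon$ or more in a given direction with probability at most $e^{-2\varepsilon^2i}$.

First let all $3\ell$ bits be fair. Let $G_s$ be the event that $W_s$ contains exactly $m$ ones, and that the proportion of ones is at least $1/2+\varepsilon$ both in $I_1$ and in $W_s\cap I_2$. Given exactly $m$ ones in $W_s$, their positions are uniform and their density is at least $1/2+2\varepsilon$. Hence $p/2\le\pr{G_s}\le p$.

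If $G_s$ and $G_{s'}$ both occur, then $W_s\setminus W_{s'}$ and $W_{s'}\setminus W_s$ contain equally many ones. Given $m$ ones in $W_s$, the first set is a sample of density at least $1/2+2\varepsilon$, and the second consists of fair bits. Therefore
\[
 \pr{G_s\cap G_{s'}}\le2p\,e^{-2\varepsilon^2|s-s'|}.
\]
By the Cauchy--Schwarz inequality, the union $G$ of the $G_s$ satisfies
\[
 \pr G\ge\frac{\bigl(\sum_s\pr{G_s}\bigr)^2}{\sum_{s,s'}\pr{G_s\cap G_{s'}}}\ge2c_0\,np
\]
for a constant $c_0>0$.

Let $q^*(x,u)$ be the conditional probability of $G$ given $x$ and $u$. The condition on $W_s\cap I_2$ makes it exponentially small, so $q^*\le q$. It vanishes unless $u\ge(1/2+\varepsilon)\ell$. For such $u$, the likelihood ratio of $\Bin(\ell,e^{a/\ell}/2)$ to $\Bin(\ell,1/2)$ is
\[
 e^{au/\ell}\bigl(2-e^{a/\ell}\bigr)^{\ell-u}\ge\exp\bigl(2\varepsilon a-O(a^2/\ell)\bigr)\ge\tfrac12e^{2\varepsilon a}.
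\]
Thus $\mathbb E\,q(X,U)\ge\frac12e^{2\varepsilon a}\pr G$, which proves the lemma.
\end{proof}

\begin{theorem}[The reciprocal relationship]\label{thm:blocks}
For each $\tau\in(1/2,1)$ there are positive constants $c$ and $C$ such that, whenever $\tau n\le k<n$,
\[
 \frac{c\,2^n}{n\binom n{k+1}}\le L(n,k)\le\frac{C\,2^n}{n\binom n{k+1}}
 \qquad\text{and}\qquad
 c\le n\,\gamma(n,k)\,L(n,k)\le C.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tenure} we have $1\le L(n,k)\le L(n,n-1)<2^n$, so we may assume that $n$ is large.

Lemma \ref{lem:random} with $x=1/n$ gives $L(n,k)\ge\floor{1/(en\bar p)}$. With $d=1$ and $x=2\bar p$ it gives $\gamma\le3\bar p$. By Lemma \ref{lem:chance} with $a=0$, a string of $3\ell$ fair bits breaks the rule with probability at least $c_0np$. Considering disjoint strings, we get $\gamma\ge c_0np/(3\ell)$. Thus $\gamma$ has the same order as $p$. It remains to force an elimination with $O(1/(np))$ candidates.

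Choose a constant $\alpha$ such that $\alpha e^{2\varepsilon g}\ge g+1$ for all $g\ge0$. The Questioner forms three teams, each of $K=\lceil2\alpha/(c_0np)\rceil$ candidates. She divides the rounds into \emph{periods} of length $\ell$, numbered from $0$. \emph{Generation} $g$ is team $g\bmod3$ during the periods $g,g+1,g+2$, which serve as its intervals $I_0,I_1,I_2$. A team that belongs to no current generation guesses arbitrarily.

In period $g$, the members of generation $g$ guess independently and uniformly. In period $g+1$ they independently follow the rule of Lemma \ref{lem:guess} for a set $\A_{g-1}$ supplied by the preceding generation. For $\A_{-1}$ we take all answer sequences. Let $X_i$ record the lies for member $i$ in period $g$, let $U_i$ count those in period $g+1$, and put
\[
 \Sigma_g=\sum_{i=1}^Kq(X_i,U_i).
\]
At the start of period $g+2$ she fixes all the guesses of this generation for that period. Let $\A_g$ be the set of answer sequences for the period that leave every member with fewer than $m$ lies in each of its windows. She chooses the guesses so as to minimize $|\A_g|$. Averaging over independent uniform guesses shows that
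\begin{equation}\label{eq:Asize}
 |\A_g|\le2^\ell\prod_i\bigl(1-q(X_i,U_i)\bigr)\le2^\ell e^{-\Sigma_g}.
\end{equation}

Call a sequence of answers for the periods $0,\dots,g+1$ \emph{admissible} if, for every $0\le j<g$, its part in period $j+2$ belongs to $\A_j$. Any other sequence eliminates a candidate. Admissibility does not depend on the random choices of generation $g$. We claim that, for $g=0,1,\dots,\lfloor n^{1/3}\rfloor$ in turn, the random numbers used by generation $g$ can be fixed so that
\begin{equation}\label{eq:generation}
 \Sigma_g\ge\alpha e^{2\varepsilon g}\qquad\text{for every admissible sequence.}
\end{equation}

Suppose that this has been done for the earlier generations, and fix an admissible sequence. By \eqref{eq:Asize} and the choice of $\alpha$, we have $|\A_{g-1}|\le2^\ell e^{-g}$. The variables $X_i$ and $U_i$ are all independent, and the $X_i$ are uniform. By Lemma \ref{lem:guess}, each $U_i$ dominates $\Bin(\ell,e^{g/\ell}/2)$. Lemma \ref{lem:chance} therefore shows that $\Sigma_g$ has mean $\mu\ge2\alpha e^{2\varepsilon g}\ge2$. Its terms lie in $[0,n^{-4}]$, so the Chernoff bound gives
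\[
 \pr{\Sigma_g<\mu/2}\le e^{-\mu n^4/8}\le e^{-n^4/4}.
\]
There are fewer than $2^{n^2}$ admissible sequences. Hence some choice of the random numbers satisfies \eqref{eq:generation}.

For $g=\lfloor n^{1/3}\rfloor$ we have $\alpha e^{2\varepsilon g}>\ell$, so $\A_g$ is empty by \eqref{eq:Asize}. An elimination is then unavoidable, and $L(n,k)<3K$.
\end{proof}

\section{Satisfiability with Few Occurrences}\label{s:sat}

An \emph{$n$-CNF formula} is a conjunction of clauses, each containing exactly $n$ distinct variables. Let $f(n)$ be the largest $s$ such that every $n$-CNF formula in which each variable occurs at most $s$ times is satisfiable. Kratochv\'il, Savick\'y and Tuza \cite{KST} showed that, for $n\ge3$, allowing one more occurrence already makes satisfiability NP-complete. The main theorem of \cite{GST} is that $f(n)=(1+O(n^{-1/2}))2^{n+1}/(en)$. Harris \cite{Harris} improved the lower bound to
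\begin{equation}\label{eq:harris}
 f(n)\ge\floor{\frac{2^{n+1}(1-1/n)^n}{n-1}-\frac2n}.
\end{equation}

The upper bound in \cite{GST} comes from the class $\mathrm{MU}(1)$ of minimally unsatisfiable formulas with one more clause than variables. Hoory and Szeider \cite{HS} defined $f_1(n)$ as the largest $s$ such that $\mathrm{MU}(1)$ contains no $n$-CNF formula with at most $s$ occurrences of each variable. Clearly $f(n)\le f_1(n)$.

Take a finite binary tree in which every internal node has two children. Give the internal nodes distinct variables, and let the two edges below a node represent the two values of its variable. A \emph{tree formula} has one clause for each leaf, made up of some of the literals falsified along the path to that leaf. The characterization of Davydov, Davydova and Kleine B\"uning \cite{DDK}, also used in \cite{HS}, says that $\mathrm{MU}(1)$ consists of the tree formulas in which the variable of every internal node occurs with both signs.

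\begin{theorem}[Occurrence thresholds]\label{thm:sat}
For every $n\ge2$ we have $\floor{M_n}\le f_1(n)\le L(n,n-1)$. Consequently, for all sufficiently large $n$,
\[
 \floor{M_n}\le f_1(n)\le\floor{M_n+2^{-n}},
\]
and
\[
 1+\frac1{2n}-O(n^{-2})\;\le\;\frac{en}{2^{n+1}}\,f(n)\;\le\;1+\frac3{2n}+O(n^{-2}).
\]
In particular, $f(n)-2^{n+1}/(en)$ has exact order $2^n/n^2$.
\end{theorem}

\begin{proof}
The inequality $f_1(n)\le L(n,n-1)$ is due to \cite{GST}, and we recall the argument. Take a strategy that forces an elimination among $d=L(n,n-1)+1$ candidates. Form its tree of answers, stopped at the first elimination. To each leaf attach the clause that forbids the last $n$ answers, together with a candidate eliminated there.

If the variable at a node $v$ occurs in the clause of a leaf, then every answer from $v$ to that leaf is a lie for the attached candidate. For a given candidate there is only one such path from $v$. So each variable occurs at most $d$ times. If the variable at some node does not occur in one of its two subtrees, replace the node by that subtree. This only discards clauses, and repeating it produces a member of $\mathrm{MU}(1)$. Thus $f_1(n)<d$.

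Conversely, consider an $n$-CNF tree formula with at most $s$ occurrences of each variable. Let $\lambda$ attain the maximum in \eqref{eq:M}, and give each node at depth $j$ the mass $\lambda^{-j}$. Let $I$ be the total mass of the internal nodes. Every node but the root is a child of an internal node, so the leaves have total mass $1+(2/\lambda-1)I$. The clause of a leaf involves $n$ distinct ancestors, whose total mass is at least $\lambda+\dots+\lambda^n=\lambda[n]$ times that of the leaf. Summing over the leaves gives
\[
 sI\ge\lambda[n]\bigl(1+(2/\lambda-1)I\bigr)>M_nI.
\]
Hence $s>M_n$, and $f_1(n)\ge\floor{M_n}$. The remaining assertions follow from Theorem \ref{thm:main}, \eqref{eq:Masymp} and \eqref{eq:harris}.
\end{proof}

\begin{example}
Hoory and Szeider \cite{HS} found $f_1(n)$ for $n\le9$ by computer search. Their values compare with \eqref{eq:M} as follows.
\[
\begin{array}{c|ccccc}
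 n&5&6&7&8&9\\\hline
 M_n&6.61&10.54&17.39&29.47&51.02\\
 f_1(n)&7&11&17&29&51
\end{array}
\]
The formula $f_1(n)=\floor{M_n}$ already holds for $n=7,8,9$. Since $f_1(n)\le L(n,n-1)$, the cases $n=5,6$ show that the restriction to large $n$ in Theorem \ref{thm:main} cannot be dropped altogether. \hfill$\blacksquare$
\end{example}

Several questions remain. We do not know whether the two bounds in Theorem \ref{thm:main} coincide for all large $n$, since that depends on the fractional parts of the algebraic numbers $M_n$. Theorem \ref{thm:blocks} does not cover the range in which $k/n$ decreases to $1/2$, and it does not give sharp constants. Finally, we have not closed the gap between the coefficients $1/2$ and $3/2$ for $f(n)$. If the bound $\floor{M_n}$ holds for arbitrary formulas, as it does for tree formulas, then Theorem \ref{thm:sat} would determine $f(n)$ itself to within one for all large $n$.

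\begin{thebibliography}{99}

\bibitem{Koether}
R. Koether and J. Osoinach, Outwitting the Lying Oracle, \textsl{Mathematics Magazine}, 78 (2005), 98--109.

\bibitem{Ravikumar}
B. Ravikumar, Some connections between the lying oracle problem and Ulam's search problem, \textsl{Proceedings of AWOCA 2005}, University of Ballarat, 2005.

\bibitem{Rivest}
R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann and J. Spencer, Coping with errors in binary search procedures, \textsl{Journal of Computer and System Sciences}, 20 (1980), 396--404.

\bibitem{Pendergrass}
M. Pendergrass, A path guessing game with wagering, arXiv:0907.2196 (2009).

\bibitem{Pelc}
A. Pelc, Searching games with errors---fifty years of coping with liars, \textsl{Theoretical Computer Science}, 270 (2002), 71--109.

\bibitem{Beluhov}
N. Beluhov, Renyi-Ulam games and forbidden substrings, arXiv:1609.07367 (2016).

\bibitem{IMO}
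Problem 3 (the liar's guessing game), 53rd International Mathematical Olympiad, Mar del Plata, 2012.

\bibitem{Doerr}
B. Doerr, European tenure games, \textsl{Theoretical Computer Science}, 313 (2004), 339--351.

\bibitem{Spencer}
J. Spencer, Randomization, derandomization and antirandomization: three games, \textsl{Theoretical Computer Science}, 131 (1994), 415--429.

\bibitem{GST}
H. Gebauer, T. Szab\'o and G. Tardos, The local lemma is asymptotically tight for SAT, \textsl{Journal of the ACM}, 63 (2016), Article 43.

\bibitem{Boland}
P. J. Boland, H. Singh and B. Cukic, Stochastic orders in partition and random testing of software, \textsl{Journal of Applied Probability}, 39 (2002), 555--565.

\bibitem{Hoeffding}
W. Hoeffding, Probability inequalities for sums of bounded random variables, \textsl{Journal of the American Statistical Association}, 58 (1963), 13--30.

\bibitem{KST}
J. Kratochv\'il, P. Savick\'y and Z. Tuza, One more occurrence of variables makes satisfiability jump from trivial to NP-complete, \textsl{SIAM Journal on Computing}, 22 (1993), 203--210.

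\bibitem{Harris}
D. G. Harris, Lopsidependency in the Moser--Tardos framework: beyond the Lopsided Lov\'asz Local Lemma, \textsl{ACM Transactions on Algorithms}, 13 (2016), Article 17.

\bibitem{HS}
S. Hoory and S. Szeider, Computing unsatisfiable $k$-SAT instances with few occurrences per variable, \textsl{Theoretical Computer Science}, 337 (2005), 347--359.

\bibitem{DDK}
G. Davydov, I. Davydova and H. Kleine B\"uning, An efficient algorithm for the minimal unsatisfiability problem for a subclass of CNF, \textsl{Annals of Mathematics and Artificial Intelligence}, 23 (1998), 229--245.

\end{thebibliography}
\end{document}
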